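\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\Eff}{\Delta_{\mathrm{Eff}}}
\newcommand{\EC}{\textsc{EC}$^2$}
\newcommand{\race}{\textsc{Race}}

\title{Bayesian Active Learning with Noisy Observations\\ at the Set Cover Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Equivalence Class Determination, the problem to which Golovin, Krause and Ray reduced Bayesian active learning with noise. One of $n$ hypotheses is drawn from a known prior, and its class must be found by tests of least expected cost. The best known approximation factor for arbitrary priors and costs is $O(\log n)$. We give a greedy algorithm, \race, with factor $\ln n+O(1)$. The leading constant is optimal unless $\mathrm{P}=\mathrm{NP}$, and to our knowledge the bound is new even for the Optimal Decision Tree problem. The proof rests on a general analysis of greedy policies, which also gives the factor $\ln(Q/\eta)+6.5$ for adaptive submodular cover with goal value $Q$ and gap $\eta$. This removes the leading factor from the known bound $4(1+\ln(Q/\eta))$. It also restores, up to an additive constant, the guarantee originally stated for the \EC\ algorithm.
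\end{abstract}

\section{Introduction}

How much more must an experimenter pay for choosing tests by an efficient rule than for following the best possible plan? The question arises whenever costly, noisy measurements are made one at a time in order to reach a decision. Golovin, Krause and Ray~\cite{GKR} reduced its Bayesian form to \emph{Equivalence Class Determination} (ECD), which Bellala et al.~\cite{BBS} studied at the same time. In ECD, $n$ hypotheses are grouped into classes, and testing continues until the class of the true hypothesis is known. Singleton classes give the \emph{Optimal Decision Tree} (ODT) problem~\cite{KPB,Das}. The main theorem of~\cite{GKR} states that a greedy algorithm, \EC, is within a factor $2\ln(1/\pmin)+1$ of optimal, where $\pmin$ is the least prior probability.

Later work changed this picture in two ways. First, the dependence on $\pmin$ was removed. For arbitrary priors and costs, Gupta et al.~\cite{GNR} obtained a factor $O(\log n)$ for ODT, and Cicalese et al.~\cite{CLS} and Navidi et al.~\cite{NKN} obtained it for ECD. These analyses leave a constant-factor gap to the lower bound $(1-\varepsilon)\ln n$ inherited from set cover~\cite{DS}. More is known for ODT under a \emph{uniform} prior: $\ln n+1$ for binary tests~\cite{AH}, a recent simple algorithm with factor $7.3\log_2 n$~\cite{Szy}, and a sublogarithmic factor for unit costs and boundedly many outcomes~\cite{LLM}. Second, the bound $\ln(Q/\eta)+1$ for adaptive submodular cover~\cite{GK}, from which the \EC\ guarantee was derived, turned out to have a flawed proof~\cite{NS} and to be false~\cite{HN}. It does hold for independent outcomes~\cite{HKP}. For correlated outcomes, Esfandiari et al.~\cite{EKM} proved a bound that also depends on the number of tests and their costs, and Al-Thani et al.~\cite{ACN} proved $4(1+\ln(Q/\eta))$. The latter gives $8\ln(1/\pmin)+4$ for \EC.

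In this paper we close both gaps in the leading term. We introduce the \textbf{R}ival \textbf{A}nd \textbf{C}lass \textbf{E}limination algorithm (\race) and prove that it is a $(\ln n+O(1))$-approximation for ECD, for every prior, all costs and any number of test outcomes (Theorem~\ref{thm:main}). The additive constant we prove is large, $2000$, so this improvement is asymptotic. We also prove the factor $\ln(Q/\eta)+6.5$ for adaptive submodular cover (Theorem~\ref{thm:asc}), which gives $2\ln(1/\pmin)+6$ for \EC. Both results come from one idea. The final stretch of a greedy run can be charged to the optimal policy separately for each hypothesis, with no loss. An exponential tail bound shows that the rest of the run costs only a constant times the optimum.

\section{Greedy Policies in the Noiseless Case}\label{sec:greedy}

A hypothesis $H$ is drawn from a prior $P$ with full support on a set $\cH$ of size $n$. There are $N$ tests. Test $t$ has cost $c(t)>0$ and an outcome $X_t$ determined by $H$. A \emph{state} $\psi$ is an assignment of outcomes to some of the tests that has positive probability. We write $\phi\succeq\psi$ if $\phi$ extends $\psi$. We write $\psi+t$ for the random state obtained from $\psi$ by observing $X_t$, so $\psi+t=\psi$ if $t$ has already been run. Some states are \emph{terminal}. Every extension of a terminal state is terminal, as is every state in which all tests have been run. A policy $\pi$ is a decision tree that runs tests until the state is terminal. Its expected cost is $c(\pi)$, and $\pi^*$ denotes a policy of least expected cost.

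\paragraph{Scores and countdowns.}
Fix numbers $k>0$, $R\ge1$ and $M\ge0$. Let $W$ and $D$ be functions of the state such that $W=0$ on terminal states, $1\le W\le R$ on all other states, and $0\le D\le M$. For nonterminal $\psi$ define
\begin{gather*}
\rho(t\mid\psi):=1-\frac{\E[W(\psi+t)\mid\psi]}{W(\psi)},\qquad
d(t\mid\psi):=D(\psi)-\E[D(\psi+t)\mid\psi],\\
s(t\mid\psi):=k\,\rho(t\mid\psi)+d(t\mid\psi).
\end{gather*}
We call $s(t\mid\psi)$ the \emph{score} of $t$. For $\kappa\ge1$, a policy is \emph{$\kappa$-greedy} if it always picks a test whose ratio $s(t\mid\psi)/c(t)$ is at least $1/\kappa$ times the largest such ratio.

A \emph{countdown} at a nonterminal state $\psi$ is a function $m$ on the states $\phi\succeq\psi$ that is nonincreasing under extension, equals $1$ at $\psi$, vanishes on terminal states, and satisfies
\begin{equation}\label{eq:countdown}
m(\phi)-\E[m(\phi+t)\mid\phi]\ \le\ s(t\mid\psi)\qquad\text{for all }\phi\succeq\psi\text{ and all tests }t.
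\end{equation}
Thus the present score of a test bounds the progress it could make at any later time. Unlike adaptive submodularity, this condition lets us choose a new measure of progress at each $\psi$, and that measure need not be the one the algorithm optimizes. We call the score \emph{admissible} if $\rho$ and $d$ are always nonnegative and every nonterminal state has a countdown. The following result is proved in Appendix~\ref{app:greedy}.

\begin{theorem}\label{thm:general}
If the score is admissible, then every $\kappa$-greedy policy $\pi$ satisfies
\[
c(\pi)\le\kappa\,\bigl(k(\ln R+6.5)+4M\bigr)\,c(\pi^*).
\]
\end{theorem}

\paragraph{Adaptive submodular cover.}
Let $F$ map states to $[0,Q]$, be nondecreasing under extension, and equal $Q$ once all tests have been run. The terminal states are those with $F=Q$. Put $\Delta(t\mid\psi):=\E[F(\psi+t)\mid\psi]-F(\psi)$. The function $F$ is \emph{adaptive submodular}~\cite{GK} if $\Delta(t\mid\phi)\le\Delta(t\mid\psi)$ whenever $\phi\succeq\psi$. The adaptive greedy policy maximizes $\Delta(t\mid\psi)/c(t)$.\footnote{This includes the setting of \cite[Theorem 1]{GKR}, where the objective is $f(S,h)$. Take $F(\psi):=\E[f(S,H)\mid\psi]$, with $S$ the set of tests run in $\psi$. Strong adaptive monotonicity makes $F$ nondecreasing, and the self-certifying property transfers the gap $\eta$ from $f$ to $F$.}

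\begin{theorem}\label{thm:asc}
Let $F$ be adaptive submodular, and let $0<\eta\le Q$ be such that $F(\psi)>Q-\eta$ implies $F(\psi)=Q$. Then the adaptive greedy policy $\pi$ satisfies $c(\pi)\le(\ln(Q/\eta)+6.5)\,c(\pi^*)$.
\end{theorem}

\begin{proof}
Take $W=(Q-F)/\eta$, $R=Q/\eta$, $k=1$ and $D=M=0$. The score is $\Delta(t\mid\psi)/(Q-F(\psi))$, so $\pi$ is $1$-greedy. By adaptive submodularity, $m(\phi):=(Q-F(\phi))/(Q-F(\psi))$ is a countdown at $\psi$. Apply Theorem~\ref{thm:general}.
\end{proof}

The constant $6.5$ cannot be replaced by $1$, by the example of Harris and Nagarajan~\cite{HN}.

\section{Equivalence Class Determination and the \race\ Algorithm}\label{sec:ecd}

\paragraph{The ECD problem.}
Now let $\cH$ be partitioned into classes, and assume that any two hypotheses differ on some test. The \emph{version space} of a state is the set $V$ of hypotheses consistent with it. A state is terminal if its version space lies inside one class.

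\EC\ gives weight $P(h)P(h')$ to each unordered pair of hypotheses in different classes. It is the adaptive greedy policy for the total weight of the pairs not contained in $V$. This objective is nondecreasing, and it is adaptive submodular for rational priors~\cite[Proposition 2]{GKR}. It has $Q\le1/2$ and gap $\pmin^2$, so Theorem~\ref{thm:asc} gives the following.

\begin{corollary}\label{cor:ec}
For every rational prior, \EC\ has expected cost at most $(2\ln(1/\pmin)+6)\,c(\pi^*)$.
\end{corollary}

\paragraph{The \race\ algorithm.}
Two things separate this bound from $\ln n$. Weighting by the prior introduces $\pmin$, and working with pairs doubles the logarithm. To avoid both, we count single hypotheses. If the true class is $A$, then the hypotheses we must eliminate are its \emph{rivals} $V\setminus A$. Since we do not know the true class, we add a penalty for the chance that $A$ is wrong and take the best $A$. For a version space $V$ and a class $A$, let
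\begin{equation}\label{eq:W}
W_A(V):=|V\setminus A|^{1/50}+1000\,\Bigl(|V|\,\bigl(1-P(A\mid V)\bigr)\Bigr)^{1/50},\qquad
W(V):=\min_A W_A(V).
\end{equation}
Because the exponent is small, relative changes of $W$ behave like changes of a logarithm.

Let $V'$ be the random version space after running test $t$ at $V$. \race\ repeatedly runs a test maximizing $s(t\mid V)/c(t)$, where
\begin{equation}\label{eq:score}
s(t\mid V):=50\Bigl(1-\frac{\E[W(V')]}{W(V)}\Bigr)+320\,\Eff(t\mid V),\qquad
\Eff(t\mid V):=\sum_A\operatorname{Var}\bigl(P(A\mid V')\bigr).
\end{equation}
Here $\Eff$ is the expected decrease of the impurity $1-\sum_AP(A\mid V)^2$, which is the \textsc{EffECXtive} criterion of~\cite{GKR}. The use of counts alongside probabilities to avoid $\pmin$ goes back to~\cite{GNR,CLS,NKN}, and Zhang and Gionis~\cite{ZG} have also added an impurity term to a greedy score.

The score~\eqref{eq:score} has the form of \S\ref{sec:greedy}, with
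\[
k=50,\qquad R=1001\,n^{1/50},\qquad M=320,\qquad D(V)=320\Bigl(1-\sum_AP(A\mid V)^2\Bigr).
\]
Indeed, $W(V)=0$ if $V$ lies inside a class, and otherwise $|V\setminus A|\ge1$ for every $A$. The main step is the next proposition, proved in Appendices~\ref{app:ineq} and~\ref{app:race}. Any constant factor lost in~\eqref{eq:countdown} would multiply $\ln n$, so we need that inequality exactly.

\begin{proposition}\label{prop:adm}
The score~\eqref{eq:score} is admissible.
\end{proposition}

We have $k(\ln R+6.5)+4M=\ln n+50(\ln1001+6.5)+1280<\ln n+1951$. Multiplying by $\kappa=1+1/(50n)$ adds less than $40$. Theorem~\ref{thm:general} therefore yields our main result.

\begin{theorem}\label{thm:main}
For every ECD instance with $n$ hypotheses, the policy $\pi_R$ of \race\ satisfies
\[
c(\pi_R)\le(\ln n+2000)\,c(\pi^*).
\]
This remains true if each step maximizes $s(t\mid V)/c(t)$ only to within a factor $1+1/(50n)$.
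\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a smaller leading constant, even for ODT or for two classes. See Appendix~\ref{app:hard}.

\paragraph{Implementing \race.}
The minimum in~\eqref{eq:W} is attained by a class that meets $V$. One pass over $V$ therefore collects all the counts and masses needed to score a test, and a round takes $O(Nn)$ arithmetic operations and root extractions. A test that is constant on $V$ has score $0$. Every other test has score at least $\pmin$, by Lemma~\ref{lem:score} and~\eqref{eq:G2}. It thus suffices to compute scores with additive error $\pmin/(200n)$, which takes polynomial time on rational input.

\paragraph{A simpler rule for ODT.}
With singleton classes, a much simpler rule has a small additive constant, at the price of a factor $2$. The proof is in Appendix~\ref{app:race}.

\begin{proposition}\label{prop:odt}
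For ODT with any prior and costs, the policy that maximizes the expected number of eliminated hypotheses per unit cost has expected cost at most $(2\ln n+13)\,c(\pi^*)$.
\end{proposition}

\section{Bayesian Active Learning with Noise}\label{sec:noise}

In the noise model of~\cite{GKR}, the vector of all test outcomes is a known function of the hypothesis $H$ and a finitely supported noise variable $\Theta$. The pair $(H,\Theta)$ has an arbitrary joint prior, so the noise may be correlated across tests. Given a set of decisions and a loss function, each complete outcome vector is assigned a decision of least posterior risk, with ties broken in advance. A policy must find the decision assigned to the realized vector.

As shown in~\cite{GKR}, this is an ECD instance. Its hypotheses are the outcome vectors of positive probability, grouped by their decisions. There are at most $|\cH|\,|\operatorname{supp}\Theta|$ such vectors, so Theorem~\ref{thm:main} gives the following.

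\begin{theorem}\label{thm:noise}
For every prior on $(H,\Theta)$, every loss function and all test costs, \race\ reaches the decision that would be made after running all tests, and
\[
c(\pi_R)\le\bigl(\ln|\cH|+\ln|\operatorname{supp}\Theta|+2000\bigr)\,c(\pi^*),
\]
where $\pi^*$ is the cheapest policy that always reaches this decision.
\end{theorem}

The factor stated in \cite[Theorem 4]{GKR} is $2\ln(1/p'_{\min})+1$, where $p'_{\min}$ is the least positive value of $P(h,\theta)$. That factor grows without bound as a noise pattern becomes rare, whereas ours does not. Like \EC, \race\ works with an explicit list of the possible outcome vectors.

\section{Conclusions}

Unless $\mathrm P=\mathrm{NP}$, the best factor achievable in polynomial time for ECD, and for ODT with arbitrary priors, is $(1+o(1))\ln n$. It is attained by a greedy rule that looks one test ahead. The same analysis shows that the Golovin--Krause bound for adaptive submodular cover is correct up to its additive constant. We have not optimized the constants in \race, nor evaluated it experimentally. It remains open to find the best additive terms, and to obtain comparable guarantees in polynomial time for succinctly described noise models.

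{\small
\begin{thebibliography}{99}
\bibitem{AH} M.~Adler and B.~Heeringa. Approximating optimal binary decision trees. \emph{Algorithmica}, 62:1112--1121, 2012.
\bibitem{ACN} H.~Al-Thani, Y.~Cui, and V.~Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.
\bibitem{BBS} G.~Bellala, S.~Bhavnani, and C.~Scott. Extensions of generalized binary search to group identification and exponential costs. In \emph{NIPS}, 2010.
\bibitem{Cha} V.~Chakaravarthy, V.~Pandit, S.~Roy, P.~Awasthi, and M.~Mohania. Decision trees for entity identification: Approximation algorithms and hardness results. In \emph{PODS}, 2007.
\bibitem{CLS} F.~Cicalese, E.~Laber, and A.~M.~Saettler. Diagnosis determination: Decision trees optimizing simultaneously worst and expected testing cost. In \emph{ICML}, 2014. See also arXiv:1309.2796.
\bibitem{Das} S.~Dasgupta. Analysis of a greedy active learning strategy. In \emph{NIPS}, 2004.
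\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.
\bibitem{EKM} H.~Esfandiari, A.~Karbasi, and V.~Mirrokni. Adaptivity in adaptive submodularity. In \emph{COLT}, 2021.
\bibitem{FLT} U.~Feige, L.~Lov\'asz, and P.~Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40:219--234, 2004.
\bibitem{GK} D.~Golovin and A.~Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{JAIR}, 42:427--486, 2011.
\bibitem{GKR} D.~Golovin, A.~Krause, and D.~Ray. Near-optimal Bayesian active learning with noisy observations. In \emph{NIPS}, 2010. Long version: arXiv:1010.3091.
\bibitem{GNR} A.~Gupta, V.~Nagarajan, and R.~Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. \emph{Mathematics of Operations Research}, 42(3), 2017.
\bibitem{HN} B.~Harris and V.~Nagarajan. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995.
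\bibitem{HKP} L.~Hellerstein, D.~Kletenik, and S.~Parthasarathy. A tight bound for stochastic submodular cover. \emph{JAIR}, 71:347--370, 2021.
\bibitem{INZ} S.~Im, V.~Nagarajan, and R.~van der Zwaan. Minimum latency submodular cover. \emph{ACM Transactions on Algorithms}, 13(1), 2016.
\bibitem{KPB} S.~R.~Kosaraju, T.~Przytycka, and R.~Borgstrom. On an optimal split tree problem. In \emph{WADS}, 1999.
\bibitem{LLM} R.~Li, P.~Liang, and S.~Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In \emph{SODA}, 2020.
\bibitem{NS} F.~Nan and V.~Saligrama. Comments on the proof of adaptive stochastic set cover based on adaptive submodularity and its implications for the group identification problem in ``Group-based active query selection for rapid diagnosis in time-critical situations''. \emph{IEEE Transactions on Information Theory}, 63(11):7612--7614, 2017.
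\bibitem{NKN} F.~Navidi, P.~Kambadur, and V.~Nagarajan. Adaptive submodular ranking and routing. \emph{Operations Research}, 68(3), 2020.
\bibitem{Szy} M.~Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036.
\bibitem{ZG} G.~Zhang and A.~Gionis. Regularized impurity reduction: Accurate decision trees with complexity guarantees. arXiv:2208.10949.
\end{thebibliography}
}

\appendix
\section{Additional Proofs}

\subsection{The Greedy Bound}\label{app:greedy}

Assume the score is admissible. Let $C^*$ be the cost that $\pi^*$ pays on $H$, so $\E[C^*]=c(\pi^*)$. For nonterminal $\psi$ define the \emph{price} $\lambda(\psi):=\min_t c(t)/s(t\mid\psi)$. The first lemma compares the price with $C^*$. Its second-moment bound is the classical energy inequality for compensators.

\begin{lemma}\label{lem:Z}
For each nonterminal $\psi$, the price $\lambda(\psi)$ is finite. Moreover, there is a function $Z_\psi\ge0$ on the hypotheses consistent with $\psi$ such that
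\[
\lambda(\psi)Z_\psi\le C^*,\qquad \E[Z_\psi\mid\psi]=1,\qquad \E[Z_\psi^2\mid\psi]\le2,\qquad \Prob[Z_\psi>\tfrac12\mid\psi]\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Condition on $\psi$ throughout. Run $\pi^*$ from its root, and let $t_0,t_1,\dots$ be its tests. Let $\cG_j$ be the $\sigma$-field generated by the first $j$ outcomes, and let $\phi_j$ be $\psi$ together with these outcomes. We keep $\phi_j$ fixed after $\pi^*$ stops. The sequence $m_j:=m(\phi_j)$ is nonincreasing and starts at $1$. It ends at $0$, since its last state extends a terminal state. Put
\[
\chi_j:=\E[m_j-m_{j+1}\mid\cG_j]\ge0,\qquad Z_\psi:=\sum_j\chi_j .
\]
Then $\E[\sum_{l\ge j}\chi_l\mid\cG_j]=m_j\le1$, and in particular $\E[Z_\psi]=1$. By~\eqref{eq:countdown}, $Z_\psi\le\sum_j s(t_j\mid\psi)$. Hence some test has positive score, and $\lambda(\psi)Z_\psi\le\sum_jc(t_j)=C^*$. Next,
\[
\E[Z_\psi^2]\le2\,\E\Bigl[\sum_j\chi_j\sum_{l\ge j}\chi_l\Bigr]=2\,\E\Bigl[\sum_j\chi_jm_j\Bigr]\le2 .
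\]
Finally, let $I_j:=\one[\chi_0+\dots+\chi_j\le\frac12]$, which is $\cG_j$-measurable. The sum $\sum_jI_j(m_j-m_{j+1})$ is nonnegative, and it equals $1$ when $Z_\psi\le\frac12$. Thus $\Prob[Z_\psi\le\frac12]\le\E[\sum_jI_j\chi_j]\le\frac12$.
\end{proof}

Fix a $\kappa$-greedy policy $\pi$. It picks only tests of positive score, so it never repeats a test and stops within $N$ steps. Let $\psi_0,\psi_1,\dots$ be its states, kept fixed after it stops. Since $\pi$ is deterministic, $\psi_i$ determines all earlier states. Write $W_i:=W(\psi_i)$, $\lambda_i:=\lambda(\psi_i)$ and $Z_i:=Z_{\psi_i}$, and let $\rho_i,d_i$ be the values of $\rho,d$ for the test chosen at $\psi_i$. After $\pi$ stops, set $\lambda_i=\rho_i=d_i=0$ and $Z_i=1$.

The next lemma adapts the factor-$4$ argument for min-sum set cover~\cite{FLT}, versions of which appear in~\cite{INZ,ACN}. We use it only for the additive terms.

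\begin{lemma}\label{lem:four}
Let $Y$ map states to $[0,1]$, and suppose that $e_i:=Y(\psi_i)-\E[Y(\psi_{i+1})\mid\psi_i]\ge0$ for all $i$. Then $\E[\sum_i\lambda_ie_i]\le4\,c(\pi^*)$.
\end{lemma}

\begin{proof}
For $y>0$ let $\tau_y$ be the first $i$ with $\lambda_i>y$, or $\infty$ if there is none. On the event $\tau_y=i$, Lemma~\ref{lem:Z} gives $\Prob[C^*>y/2\mid\psi_i]\ge\frac12$. Hence $\Prob[\tau_y<\infty]\le2\,\Prob[C^*>y/2]$. Also $\E[\sum_{j\ge i}e_j\mid\psi_i]\le1$ by telescoping. Therefore
\[
\E\Bigl[\sum_i\lambda_ie_i\Bigr]=\int_0^\infty\E\Bigl[\sum_i\one[\lambda_i>y]\,e_i\Bigr]dy
\le\int_0^\infty\E\Bigl[\sum_{i\ge\tau_y}e_i\Bigr]dy
\le\int_0^\infty2\,\Prob[C^*>y/2]\,dy ,
\]
and the last integral equals $4\,c(\pi^*)$.
\end{proof}

The following tail bound is related in spirit to the use of Markov's inequality on the uncovered value in~\cite{EKM}.

\begin{lemma}\label{lem:tail}
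Let $T_i:=\sum_{j\ge i}\rho_j$. For all $x\ge0$ we have $\Prob[T_i>x\mid\psi_i]\le e^{1-x}W_i$.
\end{lemma}

\begin{proof}
For $j\ge i$ let $S_j:=W_j\exp(\rho_i+\dots+\rho_{j-1})$. Since $\E[S_{j+1}\mid\psi_j]=(1-\rho_j)e^{\rho_j}S_j\le S_j$, this is a nonnegative supermartingale starting at $W_i$. Suppose $T_i>x$, and take the first $j$ with $\rho_i+\dots+\rho_j>x$. Then $\rho_j>0$, so $\psi_j$ is nonterminal and $W_j\ge1$. As $\rho_j\le1$, we get $S_j\ge e^{x-1}$. The maximal inequality for nonnegative supermartingales gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Step $i$ costs at most $\kappa\lambda_i(k\rho_i+d_i)$. Lemma~\ref{lem:four} with $Y=D/M$ gives $\E[\sum_i\lambda_id_i]\le4M\,c(\pi^*)$, and this bound is trivial if $M=0$. It remains to show that $\E[\sum_i\lambda_i\rho_i]\le(\ln R+6.5)\,c(\pi^*)$.

Put $x:=1+\ln(32R)$. Since $\lambda_i\rho_i$ is determined by $\psi_i$ and $\E[Z_i\mid\psi_i]=1$,
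\begin{equation}\label{eq:split}
\E\Bigl[\sum_i\lambda_i\rho_i\Bigr]
=\E\Bigl[\sum_i\lambda_iZ_i\rho_i\one[T_i\le x]\Bigr]+\E\Bigl[\sum_i\lambda_iZ_i\rho_i\one[T_i>x]\Bigr].
\end{equation}
For every hypothesis we have $\lambda_iZ_i\le C^*$. The steps with $T_i\le x$ form a suffix of the run, and their values $\rho_i$ sum to at most $x$. So the first term of~\eqref{eq:split} is at most $x\,c(\pi^*)$.

For the second term let $Y:=\sqrt{W/R}$. By Cauchy--Schwarz and Lemmas~\ref{lem:Z} and~\ref{lem:tail},
\[
\E\bigl[Z_i\one[T_i>x]\bigm|\psi_i\bigr]\le\sqrt{2\cdot\frac{W_i}{32R}}=\frac{Y(\psi_i)}4 .
\]
By Jensen's inequality,
\[
e_i:=Y(\psi_i)-\E[Y(\psi_{i+1})\mid\psi_i]\ge Y(\psi_i)\bigl(1-\sqrt{1-\rho_i}\bigr)\ge\tfrac12\,Y(\psi_i)\rho_i .
\]
The second term is thus at most $\frac12\E[\sum_i\lambda_ie_i]$, which is at most $2\,c(\pi^*)$ by Lemma~\ref{lem:four}. Finally, $x+2=\ln R+3+\ln32<\ln R+6.5$.
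\end{proof}

\subsection{Inequalities for a Single Test}\label{app:ineq}

In this subsection $(\nu_a)$ and $(\mu_a)$ are arbitrary probability vectors on a finite set of outcomes. We write $x^+:=\max\{x,0\}$, and for $x\in[0,1]$ we define
\[
\gamma(x):=\max\{1-x,\ \tfrac53-2x,\ 2-3x\}.
\]

\begin{lemma}\label{lem:ineq}
Let $r_a:=1-\min\{\nu_a,\mu_a\}$. If $0\le\alpha_a\le\nu_a$ for all $a$ and $\alpha:=\sum_a\alpha_a>0$, then
\[
\chi:=\sum_a\frac{\alpha_a}{\alpha}\min\{\alpha,r_a\}\ \le\ \sum_a\nu_a\gamma(\mu_a).
\]
\end{lemma}

\begin{proof}
If some $r_a=0$, both sides vanish, so assume that all $r_a$ are positive. For $z\ge0$ we have $(\min\{\alpha,r_a\}-z)/\alpha\le(1-z/r_a)^+$, as one sees by treating $\alpha\le r_a$ and $\alpha\ge r_a$ separately. Hence
\begin{equation}\label{eq:z}
\chi\le z+\sum_a\nu_a\,(1-z/r_a)^+\qquad\text{for every }z\ge0 .
\end{equation}

\emph{Case 1: some outcome, say $0$, has $\nu_0+\mu_0\ge1$.}
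Put $p:=1-\nu_0$ and $q:=1-\mu_0$, so that $p+q\le1$. Take $z:=r_0=\max\{p,q\}$. For $a\ne0$ we have $\nu_a\le p$ and $\mu_a\le q$. Therefore $r_a\ge1-\min\{p,q\}\ge z$ and
\[
z/r_a\ge z\,(1+\min\{\nu_a,\mu_a\})\ge z+\nu_a\mu_a .
\]
So~\eqref{eq:z} gives $\chi\le p+(1-p)z-\sum_{a\ne0}\nu_a^2\mu_a$. Let $(b,j)$ be $(2,3)$ or $(\frac53,2)$. Then $\gamma(x)\ge b-jx$, and $u\mapsto ju-u^2$ is increasing on $[0,1]$, so
\[
\sum_{a\ne0}\bigl(\nu_a\gamma(\mu_a)+\nu_a^2\mu_a\bigr)\ge bp-\sum_{a\ne0}\mu_a(j\nu_a-\nu_a^2)\ge bp-q(jp-p^2).
\]
It therefore suffices to show, for one of the two choices of $(b,j)$, that
\[
J:=(1-p)\bigl(\gamma(1-q)-\max\{p,q\}\bigr)+p\,(b-1-jq)+p^2q\ \ge0 .
\]
If $q\le\frac13$, take $(b,j)=(2,3)$ and use $\gamma(1-q)\ge q$.
\begin{itemize}
\item For $p\le q$ we get $J\ge p(1-3q)+p^2q\ge0$.
\item For $p\ge q$ we get $J\ge(1-3q)p^2+q(1-2p)^2\ge0$.
\end{itemize}
If $q=\frac13+\varepsilon$ with $\varepsilon>0$, take $(b,j)=(\frac53,2)$ and use $\gamma(1-q)\ge2q-\frac13$.
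\begin{itemize}
\item For $p\le q$ we get $J\ge\varepsilon(1-3p)+p^2q$, which is nonnegative if $p\le\frac13$. Otherwise $\frac13<p\le\frac12$ and $q\le\frac23$. Then $q\ge2\varepsilon$, so $J\ge\varepsilon(1-p)(1-2p)\ge0$.
\item For $p\ge q$ we get
\[
J\ge\tfrac13(2p-1)^2+\varepsilon(2-4p+p^2)=\tfrac13(2p-1-3\varepsilon)^2+\varepsilon(p^2-3\varepsilon).
\]
If $p\le\frac47$, then $2-4p+p^2\ge\frac2{49}$, and the first form is nonnegative. If $p>\frac47$, then $3\varepsilon\le2-3p<\frac27<p^2$, and the second form is nonnegative.
\end{itemize}

\emph{Case 2: $\nu_a+\mu_a<1$ for all $a$.}
Now every $r_a\ge\frac12$. Taking $z=\frac12$ in~\eqref{eq:z} and applying the AM--GM inequality gives
\[
\chi\le\sum_a\nu_a\Bigl(\frac32-\frac1{2r_a}\Bigr)\le\frac98\sum_a\nu_ar_a .
\]
Since $\sum_a(\mu_a-\nu_a)=0$, it suffices to show that
\[
K(u,v):=u\Bigl(\gamma(v)-\tfrac98\bigl(1-\min\{u,v\}\bigr)\Bigr)+\tfrac12(v-u)\ge0\qquad\text{for }u,v\ge0,\ u+v\le1 .
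\]
Suppose $u\le v$, so that $u\le\frac12$. Replacing $\gamma(v)$ by $\frac53-2v$ gives a lower bound that is affine in $v\in[u,1-u]$. At $v=u$ it equals $u(\frac{13}{24}-\frac78u)\ge0$. At $v=1-u$ it equals $\frac{25}8u^2-\frac{59}{24}u+\frac12$, which is positive because its discriminant $(\frac{59}{24})^2-\frac{25}4$ is negative.

Suppose $u\ge v$. Then $K$ is affine in $u\in[v,1-v]$, and we have just treated $u=v$. At the other end, $K(u,1-u)=u\gamma(1-u)-\frac98u^2-u+\frac12$. If $u\le\frac23$, then $\gamma(1-u)\ge2u-\frac13$ gives $K\ge\frac1{24}(2-3u)(6-7u)\ge0$. If $u\ge\frac23$, then $\gamma(1-u)\ge3u-1$ gives $K\ge\frac18(3u-2)(5u-2)\ge0$.
\end{proof}

For integers $j\ge1$ let $g_j(x):=j(1-x^{1/j})$. This function is convex on $[0,\infty)$ and nonnegative on $[0,1]$. By AM--GM, $(j+1)(bx)^{1/(j+1)}\le jb^{1/j}+x$. Equivalently,
\begin{equation}\label{eq:amgm}
g_{j+1}(bx)\ge g_j(b)+1-x\qquad\text{for all }b,x\ge0 .
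\end{equation}

\begin{lemma}\label{lem:G}
Let $G:=\sum_a\nu_ag_{49}(\mu_a)$ and $\beta:=1-\max_a\nu_a$. Then
\begin{align}
G&\ge\sum_a\nu_a\gamma(\mu_a)+\frac{\beta}{50},\label{eq:G1}\\
G&\ge\frac43\Bigl(1-\sum_a\nu_a^2\Bigr).\label{eq:G2}
\end{align}
\end{lemma}

\begin{proof}
From $1-e^{-y}\ge y-y^2/2$ for $y\ge0$ we get $g_{48}(1/i)\ge\ln i-(\ln i)^2/96$. In particular
\[
g_{48}(\tfrac12)>0.688>\tfrac23+\tfrac1{50},\qquad g_{48}(\tfrac13)>1.08>1+\tfrac1{50}.
\]
By~\eqref{eq:amgm}, $g_{49}(x)\ge g_{48}(1/i)+1-ix$ for $i=1,2,3$. Hence $g_{49}\ge\gamma$ on $[0,1]$. On $[0,\frac23]$ we have $1-x\le\frac53-2x$, so there $g_{49}\ge\gamma+\frac1{50}$. At most one $\mu_a$ exceeds $\frac23$, and~\eqref{eq:G1} follows.

For~\eqref{eq:G2}, restrict all sums to outcomes with $\nu_a>0$. Applying~\eqref{eq:amgm} with $b=\nu_a$ and $x=\mu_a/\nu_a$ gives $G\ge\sum_a\nu_ag_{48}(\nu_a)$. The function $\varphi(y):=g_{48}(1-y)/y$ is a power series with nonnegative coefficients, so it is convex and nondecreasing on $[0,1)$. For $a\ne a'$, the mean of $1-\nu_a$ and $1-\nu_{a'}$ is at least $\frac12$. Summing over ordered pairs,
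\[
\sum_a\nu_ag_{48}(\nu_a)=\sum_{a\ne a'}\nu_a\nu_{a'}\,\frac{\varphi(1-\nu_a)+\varphi(1-\nu_{a'})}2\ge\varphi(\tfrac12)\Bigl(1-\sum_a\nu_a^2\Bigr).
\]
Finally, $\varphi(\frac12)=2g_{48}(\frac12)>\frac43$.
\end{proof}

\subsection{Countdowns for \race}\label{app:race}

Fix a nonterminal state with version space $V$, and a class $A$ with $W(V)=W_A(V)$. Let $\nu:=P(\cdot\mid V)$. Given a test $t$, let $a$ range over its outcomes that are possible in $V$. For $U\subseteq V$, let $U_a$ be the set of hypotheses in $U$ with outcome $a$. For any distribution $\xi$ on $V$ we write $\xi_a:=\xi(V_a)$.

\begin{lemma}\label{lem:score}
There is a distribution $\mu$ supported on $V\setminus A$ such that, for every test $t$,
\[
50\,\rho(t\mid V)\ge\sum_a\nu_a\,g_{49}(\mu_a).
\]
\end{lemma}

\begin{proof}
Let $u$ be uniform on $V\setminus A$, let $w$ be uniform on $V$, and let $\sigma:=P(\cdot\mid V\setminus A)$. Put $\omega:=|V\setminus A|^{1/50}/W_A(V)\in[0,1]$ and $\mu:=\omega u+(1-\omega)\sigma$. None of these depends on $t$.

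Passing from $V$ to $V_a$ multiplies $|V\setminus A|$ by $u_a$, multiplies $|V|$ by $w_a$, and multiplies $1-P(A\mid V)$ by $\sigma_a/\nu_a$. Since $W(V_a)\le W_A(V_a)$,
\begin{align*}
50\Bigl(1-\frac{W(V_a)}{W(V)}\Bigr)
&\ge\omega\,g_{50}(u_a)+(1-\omega)\,g_{50}(\sigma_aw_a/\nu_a)\\
&\ge\omega\,g_{49}(u_a)+(1-\omega)\bigl(g_{49}(\sigma_a)+1-w_a/\nu_a\bigr)\\
&\ge g_{49}(\mu_a)+(1-\omega)(1-w_a/\nu_a).
\end{align*}
The second line uses~\eqref{eq:amgm} twice, and the third uses convexity. Multiply by $\nu_a$ and sum over $a$. The last term contributes $(1-\omega)\sum_a(\nu_a-w_a)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Lemma~\ref{lem:score} gives $\rho\ge0$, and $d=320\,\Eff\ge0$. With $\mu$ from that lemma and $G$ as in Lemma~\ref{lem:G},
\begin{equation}\label{eq:sG}
s(t\mid V)\ge G+320\,\Eff(t\mid V).
\end{equation}
We define a countdown as a function of the version space $U\subseteq V$ of a later state. To check~\eqref{eq:countdown}, fix $U$ and $t$, and put $\alpha:=\nu(U)$ and $\alpha_a:=\nu(U_a)\le\nu_a$. We must bound the expected drop $\sum_a(\alpha_a/\alpha)\,(m(U)-m(U_a))$ by $s(t\mid V)$.

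\emph{Case 1: $\nu(A)\ge\frac15$.}
Let $\xi:=P(\cdot\mid V\cap A)$ and define
\[
m(U):=\min\{\nu(U),\ \mu(U),\ \xi(U)\}.
\]
Then $m(V)=1$, and $m$ does not increase as $U$ shrinks. If $U\subseteq A$ then $\mu(U)=0$, and if $U$ lies in another class then $\xi(U)=0$. So $m$ vanishes on terminal states.

Let $\delta:=\max_a|\xi_a-\nu_a|$. Since $U\setminus U_a\subseteq V\setminus V_a$,
\[
m(U)-m(U_a)\le\max\{1-\nu_a,\ 1-\mu_a,\ 1-\xi_a\}\le1-\min\{\nu_a,\mu_a\}+\delta .
\]
Also $m(U)-m(U_a)\le\alpha$. By Lemma~\ref{lem:ineq} and~\eqref{eq:G1}, the expected drop is at most $G-\beta/50+\delta$.

It remains to bound $\delta$. Under $\nu$, the covariance of $\one[X_t=a]$ and $P(A\mid V')$ equals $\nu(A)(\xi_a-\nu_a)$. The first variable has variance $\nu_a(1-\nu_a)\le\beta$, and the second has variance at most $\Eff(t\mid V)$. By Cauchy--Schwarz and AM--GM,
\[
\delta\le5\sqrt{\beta\,\Eff(t\mid V)}\le\frac\beta{50}+312.5\,\Eff(t\mid V).
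\]
Together with~\eqref{eq:sG}, this proves~\eqref{eq:countdown}.

\emph{Case 2: $\nu(A)<\frac15$.}
We claim that every class $B$ has $\nu(B)\le\frac14$. The derivative of $x^{1/50}$ is at least $\frac1{50}$ on $(0,1]$, so $(\frac45)^{1/50}-(\frac34)^{1/50}\ge\frac1{1000}$. If $\nu(B)>\frac14$, it follows that
\[
W_B(V)\le|V|^{1/50}\Bigl(1+1000\,(\tfrac34)^{1/50}\Bigr)\le1000\,|V|^{1/50}(\tfrac45)^{1/50}<W_A(V),
\]
contrary to the choice of $A$. This proves the claim.

Define $m(U):=\frac43(\nu(U)-\frac14)^+$. It equals $1$ at $V$, does not increase as $U$ shrinks, and by the claim vanishes on terminal states. Its expected drop is at most $\frac43(\alpha-\sum_a\alpha_a^2/\alpha)$. As in the analysis of generalized binary search in~\cite{GK}, this expression is nondecreasing in each coordinate $\alpha_b$, because
\[
\frac{\partial}{\partial\alpha_b}\Bigl(\alpha-\sum_a\frac{\alpha_a^2}{\alpha}\Bigr)=1-\frac{2\alpha_b}\alpha+\sum_a\frac{\alpha_a^2}{\alpha^2}\ge\Bigl(1-\frac{\alpha_b}\alpha\Bigr)^2 .
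\]
Raising each $\alpha_a$ to $\nu_a$ bounds the expected drop by $\frac43(1-\sum_a\nu_a^2)$. By~\eqref{eq:G2} and~\eqref{eq:sG}, this is at most $s(t\mid V)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:odt}]
Take $W(V)=|V|-1$, $R=n$, $k=2$ and $D=M=0$. For $|V|\ge2$ the score is $2\sum_a\nu_a(1-\mu_a)$, where now $\mu_a:=(|V_a|-1)/(|V|-1)$. It is proportional to the expected number of eliminated hypotheses, so the policy is $1$-greedy. Define
\[
m(U):=\min\Bigl\{\nu(U),\ \frac{|U|-1}{|V|-1}\Bigr\}.
\]
This equals $1$ at $V$, does not increase as $U$ shrinks, and vanishes on singletons. For nonempty $U_a$ we have $m(U)-m(U_a)\le\min\{\nu(U),\,1-\min\{\nu_a,\mu_a\}\}$. The $\mu_a$ sum to at most $1$, and we give the missing mass to a dummy outcome of $\nu$-mass zero. Lemma~\ref{lem:ineq} and the bound $\gamma(x)\le2(1-x)$ then show that $m$ is a countdown. Apply Theorem~\ref{thm:general}.
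\end{proof}

\section{A Matching Lower Bound}\label{app:hard}

The reduction from set cover is standard (see~\cite{Cha,CLS}). We include it to confirm that it preserves the leading constant. We use the theorem of Dinur and Steurer~\cite{DS}: for every fixed $\varepsilon>0$, it is NP-hard to approximate set cover on $u$ elements within a factor $(1-\varepsilon)\ln u$.

\begin{proposition}
Fix $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates ECD within $(1-\varepsilon)\ln n$ for all large $n$. This holds for binary tests of unit cost, with either two classes or singleton classes.
\end{proposition}

\begin{proof}
Take a set cover instance with $u$ elements, $N$ sets and optimum $\ell\ge1$. We may assume that no two elements lie in exactly the same sets. Create one test per set. Create one hypothesis per element, with outcome $1$ exactly on the sets containing that element. Add a hypothesis $h_0$ whose outcomes are all $0$, so that $n=u+1$. Give $h_0$ probability $1-1/(nN)$ and divide the rest equally. Let $\{h_0\}$ be a class, and let the other hypotheses form either one class or singleton classes.

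One policy runs an optimal cover, and then runs all remaining tests if it has seen a $1$. Hence $c(\pi^*)\le\ell+1/n\le(1+1/n)\ell$. Conversely, the tests that any policy $\pi$ runs on $h_0$ form a cover, of size at most $c(\pi)/(1-1/n)$. A $(1-\varepsilon)\ln n$ approximation for ECD would therefore approximate set cover within $(1-\varepsilon)\frac{n+1}{n-1}\ln n$. For large $u$ this is at most $(1-\varepsilon/2)\ln u$, and instances with bounded $u$ can be solved exactly.
\end{proof}

\end{document}
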